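# User-Level Privacy at the Square-Root Rate Using Divergence Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with user-level differential privacy must hide all $m$ examples that a person contributes. Ghazi et al. (2023) showed that every learner that protects single examples can be converted into a user-level one with about $\sqrt m$ times fewer users. Their conversion loses a factor $\log^{3/2}(1/\delta)/\varepsilon$, and they left the tight dependence on the privacy parameters open. We remove the loss in $\delta$. For $m\ge\varepsilon^{-2}$, every $(\varepsilon,\delta^{O(1)}/N)$-private learner on $N$ examples can be simulated with user-level $(\varepsilon,\delta)$-privacy by
$$n=O\Big(N\sqrt{\tfrac{\log n}{m}}+\tfrac{\log(1/\delta)}{\varepsilon}\Big)$$
users. For smaller $m$ the same bound holds once the exponent of $\delta$ is raised to $O(1/(\varepsilon\sqrt m))$. The construction nests the inclusive and exclusive barycenters that underlie precision-recall frontiers. It needs the original learner to be private only on average, and we show that under this hypothesis the growth of the exponent is unavoidable.

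## 1 INTRODUCTION

Most private learners protect one training example, a guarantee known as *item-level* privacy. When each person contributes $m$ examples, we want *user-level* privacy instead. Group privacy provides it at the cost of a factor $m$ in the privacy parameter. For mean estimation, distribution learning and convex optimization, however, the true cost is closer to $\sqrt m$ (Levy et al., 2021; Narayanan et al., 2022).

Ghazi et al. (2023, Thm. 11) proved that this saving holds for every statistical task. They turn an item-level learner on $N$ examples into a user-level one with
$$\tilde O\Big(\frac{\log^{3/2}(1/\delta)}{\varepsilon}\cdot\frac{N}{\sqrt m}+\frac{\log(1/\delta)}{\varepsilon}\Big)\tag{1}$$
users. They note that the dependence on $\varepsilon$ and $\delta$ is not tight, and list this among their open questions.

Most of the loss has one cause. The reduction must cope with about $\log(1/\delta)/\varepsilon$ atypical users, so it compares runs of the learner on datasets that far apart. It then selects one of these runs, and pays for the whole distance between them.

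We avoid the selection by using an idea from the evaluation of generative models. Djolonga et al. (2020) compare two distributions through an auxiliary one that represents either their intersection or their union. We apply both operations to the output distributions of the learner on all large sub-datasets. The union of the intersections changes little when one user changes, whatever the data are.

**Contributions** (1) We give a wrapper that makes any algorithm user-level private. Its error is bounded by the gap between an inclusive and an exclusive envelope. (2) We bound this gap for item-level private algorithms with $\delta>0$, and more generally for algorithms that are private only on average. (3) We remove the factor $\log^{3/2}(1/\delta)$ from (1). The factor $1/\varepsilon$ disappears as well, under a condition on the item-level $\delta$ that is polynomial when $m\ge\varepsilon^{-2}$. (4) We prove a matching lower bound on the exponent of $\delta$ for on-average private algorithms.

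Our answer is incomplete in one regime. For small $m$ and $\varepsilon$, we do not obtain the ideal dependence on $\varepsilon$ from a merely polynomially small item-level $\delta$. Section 6 states exactly what remains.

To see the idea, let $p_S$ be the output distribution of the learner when it is given the users in $S$. If we take the pointwise minimum of $p_S$ over sub-datasets, an added user cannot raise the result, but an outlier can destroy it. If we take the pointwise maximum, an added user cannot lower the result, but an outlier can inflate it. Each operation is thus stable in one direction. With suitable discounts, a maximum of minima is stable in both.

## 2 DIVERGENCE ENVELOPES

Items lie in a measurable space $\mathcal Z$. Outputs lie in a finite set $\Omega$, as in Ghazi et al. (2023), and no bound depends on its size. We treat measures on $\Omega$ as vectors, read inequalities, minima and maxima pointwise, and write $\|f\|=\sum_\omega|f(\omega)|$. Throughout, $\varepsilon,\delta,\beta\in(0,1]$ and $\ell=\log(2/\delta)$.

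A dataset is a tuple $y=(y_1,\dots,y_n)$ with $y_u\in\mathcal Z^m$. An algorithm with output distributions $M_y$ is *user-level $(\varepsilon,\delta)$-private* if
$$M_y(E)\le e^\varepsilon M_{y'}(E)+\delta$$
for all events $E$ and all $y,y'$ that differ in one user. Item-level privacy is the case $m=1$.

We are given an algorithm $A$ on $N$ items, with output distribution $a_x$ on input $x\in\mathcal Z^N$. By letting $A$ ignore some items we may assume $N=n_0m$. We say that $M$ *simulates $A$ within $\beta$ under $\mu$* if their output laws are within $\beta$ in total variation when all items are i.i.d. from $\mu$. The success probability on any statistical task then drops by at most $\beta$.

We need less than privacy from $A$.

**Definition 1 (On-average privacy).** Let $x\sim\mu^N$, and let $x^{(j)}$ be $x$ with its $j$-th item redrawn from $\mu$. The algorithm $A$ is *$(\varepsilon_0,\delta_0)$-private on average under $\mu$* if, for every $j$,
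$$\mathbb E\,\big\|(a_x-e^{\varepsilon_0}a_{x^{(j)}})_+\big\|\le\delta_0 .$$

An item-level $(\varepsilon_0,\delta_0)$-private algorithm has this property under every $\mu$.

### 2.1 Choice of the Family

Fix
$$b=\frac{\varepsilon}{12},\qquad d=\Big\lceil\frac{\log(6/\delta)}{b}\Big\rceil,\qquad n\ge 2n_0+4d.\tag{2}$$
Call $S\subseteq[n]$ *large* if $|S|\ge n-2d$. For large $S$ let
$$p_S=\mathbb E_\sigma\,a_{y_\sigma},$$
where $\sigma$ is a uniformly random ordered $n_0$-tuple of distinct users from $S$, and $y_\sigma$ lists their items. The distribution $p_S$ depends only on the users in $S$. On i.i.d. data, the mean of $p_{[n]}$ is the output law of $A$.

The averaging matters when $\delta_0>0$. There are $n^{\Theta(d)}$ large sets in general, and a union bound over them would require $\delta_0\le n^{-\Theta(d)}$. But every $p_S$ is the same random experiment conditioned on an event of probability at least $2^{-2d}$. So one error term controls all of them.

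### 2.2 The Two Envelopes

Let $D_\infty(P\|Q)=\log\max_\omega P(\omega)/Q(\omega)$. The exclusive frontier of Djolonga et al. (2020) is traced by distributions $R$ that trade $D_\infty(R\|P)$ against $D_\infty(R\|Q)$. They show that these have the form $R\propto\min\{P,Q/\lambda\}$. Their inclusive frontier reverses the arguments of the divergence. We use both notions, with many distributions in place of two.

**Definition 2 (Envelopes).** For a large set $T$, the *exclusive* and *inclusive envelopes* are
$$L_T=\min_{S}\;e^{b|T\setminus S|}\,p_S,\qquad U_T=\max_{S}\;e^{-b|T\setminus S|}\,p_S,$$
where $S$ ranges over the large subsets of $T$. The *gap* of the dataset is $g(y)=\|U_{[n]}\|-\|L_{[n]}\|$.

**Proposition 1.** If $L_T\ne0$, then $L_T/\|L_T\|$ minimizes $\max_S\,[D_\infty(R\|p_S)-b|T\setminus S|]$ over distributions $R$, with value $-\log\|L_T\|$. Likewise, $U_T/\|U_T\|$ minimizes $\max_S\,[D_\infty(p_S\|R)-b|T\setminus S|]$, with value $\log\|U_T\|$.

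*Proof.* The first objective is at most $v$ exactly when $R\le e^vL_T$. The second is at most $v$ exactly when $U_T\le e^vR$. Summing over $\Omega$ gives the lower bounds, and the normalized envelopes attain them. ∎

The normalized envelopes are therefore frontier points of the family $(p_S)$. We always have $L_T\le p_T\le U_T$. The gap adds the mass that is missing from the intersection to the extra mass in the union.

## 3 THE WRAPPER

Let $W_T=\max_S p_S$, again over the large subsets of $T$. Call $T$ *tame* if $|T|\ge n-d$ and $\|W_T\|\le2e^{2bd}$. Tameness depends only on the users in $T$, and it passes to subsets of size at least $n-d$.

**Definition 3 (Envelope wrapper).** Let
$$r_y=\max_{T\text{ tame}}\;e^{-5b(n-|T|)}\,L_T,$$
with $r_y=0$ if no set is tame. Let $\rho_y$ be the measure on $\Omega\cup\{\bot\}$ that equals $r_y$ on $\Omega$ and gives mass $e^{-bd}$ to $\bot$. The wrapper outputs a sample from $M_y=\rho_y/\|\rho_y\|$.

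**Proposition 2.** For every algorithm $A$, the wrapper is user-level $(\varepsilon,\delta)$-private.

*Proof sketch.* A tame set containing the changed user can drop that user at the cost of a factor $e^{6b}$. This fails only for sets of size exactly $n-d$. Together those sets carry much less mass than $\bot$ does. ∎

**Proposition 3.** For every $A$ and every $y$, we have $\mathrm{TV}(M_y,p_{[n]})\le g(y)+\delta/6$.

*Proof sketch.* If the gap is at most one, then $[n]$ is tame and $r_y$ lies between its two envelopes. ∎

Complete proofs of all sketched results are in Appendix A.

## 4 BOUNDING THE GAP

### 4.1 Repairing the Learner

The envelopes choose a different sub-dataset for each output. We therefore need bounds that hold output by output, which approximate privacy does not supply. We obtain them for a nearby function. It depends on $\mu$ and appears only in the analysis.

**Proposition 4.** Let $A$ be $(\varepsilon_0,\delta_0)$-private on average under $\mu$. There are vectors $\tilde a_x\ge0$ such that

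1. $\tilde a_x\le e^{2\varepsilon_0}\tilde a_{x'}$ whenever $x$ and $x'$ differ in one item;
2. $\mathbb E\|\tilde a_x\|=1$ and $\mathbb E\|\tilde a_x-a_x\|\le4N\delta_0$ for $x\sim\mu^N$.

*Proof sketch.* Take one coordinate at a time, and clip the function along each line to an interval $[\tau,e^{2\varepsilon_0}\tau]$, with $\tau$ chosen to preserve the mean. This operation is monotone and homogeneous. It therefore does not increase the violations in any other coordinate. ∎

### 4.2 The Simulation Guarantee

The next proposition is our main result.

**Proposition 5.** Assume (2). Let $A$ be $(\varepsilon_0,\delta_0)$-private on average under $\mu$, where
$$\varepsilon_0\le\max\Big\{\frac{\varepsilon}{48\sqrt{m\log(8n/\beta)}},\ \frac{\varepsilon}{24m}\Big\},\qquad
\delta_0\le\frac{\beta}{32N}\Big(\frac\delta6\Big)^{3+104\,n_0/(\varepsilon n)}.$$
Then $\mathbb E\,g(y)\le\beta$. Consequently the wrapper simulates $A$ within $\beta+\delta$ under $\mu$.

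*Proof sketch.* For the repaired learner, deleting $k$ given users changes the log-probability of the output by more than $bk$ with probability at most $(\beta/8n)^k$. This is small enough to sum over all sets of users. The cost of the repair is paid once, as explained in §2.1. ∎

The bound on $\varepsilon_0$ has no factor $\log(1/\delta)$ and is linear in $\varepsilon$. The corresponding bound of Ghazi et al. (2023, Thm. 10) is $\varepsilon^2/\big(\log(1/\delta)\sqrt{m\log(m/\delta)}\big)$.

### 4.3 User Complexity

Standard subsampling turns Proposition 5 into a statement with the same $\varepsilon$ on both sides.

**Proposition 6.** There is an absolute constant $C$ with the following property. Let $A$ be item-level $(\varepsilon,\delta_1)$-private on $N$ items, where
$$\delta_1\le\frac{\beta}{32N}\Big(\frac\delta6\Big)^{29\max\{1,\;1/(\varepsilon\sqrt m)\}}.$$
If
$$n\ge C\Big(N\sqrt{\frac{\log(n/\beta)}{m}}+\frac{\ell}{\varepsilon}\Big),$$
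then a user-level $(\varepsilon,\delta)$-private algorithm on $n$ users simulates $A$ within $\beta+\delta$ under every $\mu$.

Suppose that $\varepsilon$ is constant or $m\ge\varepsilon^{-2}$, and that $\delta\le N^{-\Omega(1)}$, as is usual. Then $\delta_1=\delta^{O(1)}$ suffices for fixed $\beta$. If the item-level sample complexity is polylogarithmic in $1/\delta$, this changes it by only a constant factor.

Many sample complexities split into a statistical term and a privacy term, and we can track the two separately.

**Proposition 7.** Fix $c\ge0$. Suppose that for all $\varepsilon_0,\delta_0\in(0,1/2)$ a task is solved with probability $\gamma$ by an item-level $(\varepsilon_0,\delta_0)$-private algorithm that uses at most
$$N_{\rm stat}+N_{\rm priv}\,\frac{\log^c(1/\delta_0)}{\varepsilon_0}$$
items. Let $q\in[\varepsilon,1]$. The task is then solved with probability $\gamma-\beta-\delta$ by a user-level $(\varepsilon,\delta)$-private algorithm whenever
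$$n\ge C_c\Big(\frac{N_{\rm priv}}{\varepsilon\sqrt m}\Big(\frac{q\ell}{\varepsilon}+\log\frac{nm}{\beta}\Big)^{c}\sqrt{\log\frac n\beta}\;+\;\frac{N_{\rm stat}}{qm}\;+\;\frac{\ell}{\varepsilon}\Big),$$
where $C_c$ depends only on $c$.

The table compares the bounds for fixed $\beta$, omitting logarithms of $n$ and $m$ and the common term $\ell/\varepsilon$.

| Reduction | Coefficient of $N_{\rm priv}/\sqrt m$ | Coefficient of $N_{\rm stat}/m$ |
|---|---|---|
| Ghazi et al. (2023, Cor. 3) | $\ell^{c+3/2}/\varepsilon^2$ | $1$ |
| Proposition 7, $q=1$ | $\ell^{c}/\varepsilon^{1+c}$ | $1$ |
| Proposition 7, $q=\varepsilon$ | $\ell^{c}/\varepsilon$ | $1/\varepsilon$ |

In the last row, the privacy term is the item-level one divided by $\sqrt m$. No general reduction can do polynomially better in $m$, since this is the rate for learning discrete distributions (see Ghazi et al., 2023, §1). When $\varepsilon$ is constant or $c=0$, both terms take their ideal form at once.

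## 5 CONNECTIONS TO EXISTING WORK

**Generic reductions** Ghazi et al. (2021) and Bun et al. (2023) treat users who have enough examples to solve the task alone. The closest work is that of Ghazi et al. (2023), which covers every $m$. We take two ideas from its analysis. One is to apply McDiarmid's inequality to log-probabilities, which goes back to Cummings et al. (2016). The other is to first modify an approximately private algorithm so that it becomes multiplicatively Lipschitz. Proposition 4 is a self-contained version of that step.

Their algorithm tests for stability and then runs the learner on one sub-dataset, whereas ours combines sub-datasets separately for each output. Subsampling users would also remove the factor $1/\varepsilon$ from (1) when $m\ge\varepsilon^{-2}$, but it would leave $\log^{3/2}(1/\delta)$. Sharp user-level rates continue to be derived one task at a time (e.g., Kamath et al., 2026; Lowy, 2026).

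**Frontiers and extensions** The pairing of exclusive and inclusive auxiliary distributions is due to Djolonga et al. (2020), whose order-$\infty$ exclusive frontier recovers the curves of Sajjadi et al. (2018). Borgs et al. (2018) use a weighted pointwise minimum to extend purely private algorithms from a subset of the datasets. Their hypothesis is a pointwise bound for every pair of inputs in the subset, which approximately private learners need not satisfy.

**Black-box wrappers** Cummings and Durfee (2020), Linder et al. (2025) and Steinke and Steinke (2025) privatize arbitrary real-valued statistics by evaluating them on sub-datasets. Our wrapper shares their principle that privacy should hold for every black box, with assumptions entering only the accuracy guarantee. Here the black box returns a distribution, and we reproduce that distribution. The coordinatewise repair follows a pattern from Lipschitz testing (Jha and Raskhodnikova, 2013), and its contraction argument is that of Crandall and Tartar (1980).

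**Average-case privacy** For symmetric algorithms, the random differential privacy of Hall et al. (2013) implies Definition 1 once its failure probability is added to $\delta_0$. Take $m=1$ and constant $\varepsilon$ and $\beta$ in Proposition 5. It shows that $(\varepsilon/24,\delta^{O(1)}/N)$-privacy on average can be upgraded to worst-case $(\varepsilon,\delta)$-privacy with $O(N+\log(1/\delta))$ samples.

## 6 LIMITS AND PRACTICAL CONSIDERATIONS

**The exponent of $\delta$** Proposition 5 asks for $\delta_0$ of order $\delta^{\,n_0/(\varepsilon n)}$, up to constants in the exponent. Under its hypothesis this cannot be avoided by any reduction.

**Proposition 8.** Let $N=n_0m\ge2$ and $e^{-(N-1)}\le\delta_0\le1/4$. There are a family of distributions and an algorithm $A$ that is $(0,\delta_0)$-private on average under each of them, with the following property. If a user-level $(\varepsilon,\delta)$-private algorithm on $n$ users simulates $A$ within $1/4$ under the whole family, then
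$$\delta_0\le(8\delta/\varepsilon)^{\,n_0/(8\varepsilon n)}.$$

*Proof sketch.* The task is to name a rare item. About $\log(1/\delta_0)$ copies make the answer stable on average, but releasing it privately takes about $\log(1/\delta)/\varepsilon$ copies. ∎

**What remains open** The algorithm in Proposition 8 is not private in the worst case. So it remains possible that, for worst-case private learners, $\delta_1=\delta^{O(1)}/N$ suffices in Proposition 6 when $m\ll\varepsilon^{-2}$, and that both terms of Proposition 7 can be ideal at once when $c>0$. Proposition 8 shows that a proof would have to use privacy on atypical inputs.

We also do not know whether the factor $\sqrt{\log n}$ is needed. Finally, we require the item-level $\delta$ to be below $1/N$, which Ghazi et al. (2023) do not.

**Computation** The wrapper needs exact output probabilities and ranges over $n^{O(d)}$ sets of users. Like the reduction it improves on, it bounds the number of users and is not efficient.

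## 7 CONCLUSIONS

Nesting the exclusive and inclusive envelopes gives a user-level private version of any algorithm, with error controlled by the gap between them. For item-level private learners this gap is small, and the $\sqrt m$ saving holds without the extra factor $\log^{3/2}(1/\delta)$. The main remaining question is whether worst-case privacy can get past the barrier that Proposition 8 establishes for privacy on average.

## References

Balle, B., Barthe, G., and Gaboardi, M. (2018). Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*.

Borgs, C., Chayes, J., Smith, A., and Zadik, I. (2018). Private algorithms can always be extended. arXiv:1810.12518.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., and Sorrell, J. (2023). Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*.

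Crandall, M. G. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. AMS*, 78.

Cummings, R. and Durfee, D. (2020). Individual sensitivity preprocessing for data privacy. *SODA*.

Cummings, R., Ligett, K., Nissim, K., Roth, A., and Wu, Z. S. (2016). Adaptive learning with robust generalization guarantees. *COLT*.

Djolonga, J., Lucic, M., Cuturi, M., Bachem, O., Bousquet, O., and Gelly, S. (2020). Precision-recall curves using information divergence frontiers. *AISTATS*.

Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Meka, R., and Zhang, C. (2023). User-level differential privacy with few examples per user. *NeurIPS*. arXiv:2309.12500.

Ghazi, B., Kumar, R., and Manurangsi, P. (2021). User-level differentially private learning via correlated sampling. *NeurIPS*.

Hall, R., Rinaldo, A., and Wasserman, L. (2013). Random differential privacy. *Journal of Privacy and Confidentiality*, 4(2).

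Jha, M. and Raskhodnikova, S. (2013). Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*, 42(2).

Kamath, G., Majid, M., Moitra, A., Mouzakis, A., and Ullman, J. (2026). Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612.

Levy, D., Sun, Z., Amin, K., Kale, S., Kulesza, A., Mohri, M., and Suresh, A. T. (2021). Learning with user-level privacy. *NeurIPS*.

Linder, E., Raskhodnikova, S., Smith, A., and Steinke, T. (2025). Privately evaluating untrusted black-box functions. *STOC*.

Lowy, A. (2026). Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.

Narayanan, S., Mirrokni, V., and Esfandiari, H. (2022). Tight and robust private mean estimation with few users. *ICML*.

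Sajjadi, M. S. M., Bachem, O., Lucic, M., Bousquet, O., and Gelly, S. (2018). Assessing generative models via precision and recall. *NeurIPS*.

Steinke, G. F. and Steinke, T. (2025). Privately estimating black-box statistics. arXiv:2510.00322.

## A Proofs

We use three standard facts.

**(F1)** (McDiarmid, 1989.) If $f$ is a function of $t$ independent variables, and changing one of them changes $f$ by at most $h$, then $\mathbb E\,e^{s(f-\mathbb Ef)}\le e^{s^2th^2/8}$ for all real $s$.

**(F2)** (Balle et al., 2018.) Running an $(\varepsilon,\delta)$-private algorithm on a uniformly random fraction $\theta$ of the records, drawn without replacement, is $(\theta(e^\varepsilon-1),\theta\delta)$-private. The records may be items or users.

**(F3)** (Group privacy.) If $M$ is $(\varepsilon,\delta)$-private and $y,y'$ differ in at most $k$ records, then $M_y(E)\le e^{\varepsilon k}\big(M_{y'}(E)+\delta/\varepsilon\big)$.

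### Proof of Proposition 2

Let $y$ and $y'$ differ in user $u$. For a set $T$ that is tame for $y$, write $t_T=e^{-5b(n-|T|)}L_T$ for its term in $r_y$. There are three cases.

*Case (i): $u\notin T$.* Then $T$ is tame for $y'$ with the same term, so $t_T\le r_{y'}$.

*Case (ii): $u\in T$ and $|T|>n-d$.* The set $T'=T\setminus\{u\}$ is tame. Every large subset of $T'$ takes part in the minimum that defines $L_T$, so $L_T\le e^bL_{T'}$. Hence $t_T\le e^{6b}t_{T'}\le e^{6b}r_{y'}$ by case (i).

*Case (iii): $u\in T$ and $|T|=n-d$.* Fix one set $T_0$ that is tame for $y$, the same for all such $T$. The set $S=T\cap T_0$ is large and $|T\setminus S|\le d$. Therefore
$$t_T\le e^{-5bd}e^{bd}p_S\le e^{-4bd}W_{T_0}=:h,\qquad\|h\|\le2e^{-2bd}.$$

Taking the maximum over $T$ gives $\rho_y\le e^{6b}\rho_{y'}+h$, where $h=0$ if no set is tame for $y$. The same argument applies with $y$ and $y'$ exchanged.

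Put $\eta=2e^{-bd}\le\delta/3$. Since $\|\rho_y\|\ge e^{-bd}$, we have $2e^{-2bd}\le\eta\|\rho_y\|$. The exchanged inequality then gives $\|\rho_{y'}\|\le(e^{6b}+\eta)\|\rho_y\|$. For every event $E$,
$$M_y(E)\le\frac{e^{6b}\rho_{y'}(E)}{\|\rho_y\|}+\eta\le e^{6b}(e^{6b}+\eta)M_{y'}(E)+\eta\le e^{\varepsilon}M_{y'}(E)+(1+e^{1/2})\eta .$$
The last term is at most $\delta$. ∎

### Proof of Proposition 3

Write $p,L,U$ for $p_{[n]},L_{[n]},U_{[n]}$. We may assume $g(y)\le1$. Then $\|U\|\le\|L\|+1\le2$. Since $W_{[n]}\le e^{2bd}U$, the set $[n]$ is tame, and so $r_y\ge L$.

For every tame $T$,
$$e^{-5b(n-|T|)}L_T\le e^{-b(n-|T|)}p_T\le U,$$
so $r_y\le U$. Both $r_y$ and $p$ thus lie between $L$ and $U$, which gives $\|\rho_y-p\|\le g(y)+e^{-bd}$.

Finally, $\|M_y-\rho_y\|=\big|1-\|\rho_y\|\big|\le\|\rho_y-p\|$. Hence
$$\mathrm{TV}(M_y,p)=\tfrac12\|M_y-p\|\le\|\rho_y-p\|\le g(y)+\delta/6 .\qquad∎$$

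### Proof of Proposition 4

*One coordinate.* Let $K=e^{2\varepsilon_0}$. For a bounded measurable $f:\mathcal Z\to[0,\infty)$, with expectations under $\mu$, define
$$\psi_f(\tau)=\mathbb E(\tau-f)_+-\mathbb E(f-K\tau)_+ .$$
This function is continuous and nondecreasing in $\tau$, nonpositive at $0$, and positive for large $\tau$. Let $\tau_f$ be its smallest nonnegative zero, and set
$$\mathcal Cf=\min\{\max\{f,\tau_f\},K\tau_f\}.$$
The operator $\mathcal C$ has the following properties.

(a) We have $\mathcal Cf(z)\le K\,\mathcal Cf(z')$ for all $z,z'$. Also $\mathbb E\,\mathcal Cf-\mathbb Ef=\psi_f(\tau_f)=0$.

(b) We have $\mathcal C(\lambda f)=\lambda\,\mathcal Cf$ for $\lambda>0$. If $f\le f'$, then $\psi_f\ge\psi_{f'}$, so $\tau_f\le\tau_{f'}$ and $\mathcal Cf\le\mathcal Cf'$.

(c) For $\lambda>0$ we have $\mathbb E(\mathcal Cf-\lambda\,\mathcal Cf')_+\le\mathbb E(f-\lambda f')_+$. Indeed, let $f''=\max\{f,\lambda f'\}$. By (b), $(\mathcal Cf-\lambda\mathcal Cf')_+\le\mathcal Cf''-\lambda\mathcal Cf'$. By (a), the right side has mean $\mathbb E(f''-\lambda f')=\mathbb E(f-\lambda f')_+$.

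(d) We have $\mathbb E|\mathcal Cf-f|\le4V$, where $V=\mathbb E\big(f(z)-e^{\varepsilon_0}f(z')\big)_+$ for independent $z,z'\sim\mu$.

To prove (d), write $\tau=\tau_f$ and $X=\mathbb E(\tau-f)_+=\mathbb E(f-K\tau)_+$, so that $\mathbb E|\mathcal Cf-f|=2X$. If $\Pr[f\le e^{\varepsilon_0}\tau]\ge\frac12$, restricting $z'$ to this event gives $V\ge X/2$. Otherwise, restricting $z$ to the complementary event gives $V\ge\frac12e^{\varepsilon_0}\mathbb E(\tau-f)_+\ge X/2$.

*All coordinates.* For a function $F$ on $\mathcal Z^N$, let $\mathcal C_i$ apply $\mathcal C$ in coordinate $i$ with the other coordinates fixed. The result is measurable, because $\tau_f\le t$ is equivalent to $\psi_f(t)\ge0$. Let
$$V_j(F)=\mathbb E\big(F(x)-e^{\varepsilon_0}F(x^{(j)})\big)_+ .$$
Let $i\ne j$. Property (c), applied to the lines in direction $i$ through $x$ and $x^{(j)}$, gives $V_j(\mathcal C_iF)\le V_j(F)$. Property (b) shows that if changing coordinate $j$ changes $F$ by a factor of at most $K$, then the same holds for $\mathcal C_iF$.

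For each $\omega$, let $F_\omega(x)=a_x(\omega)$ and define $\tilde a_x(\omega)=(\mathcal C_N\cdots\mathcal C_1F_\omega)(x)$. Step $j$ establishes the ratio bound in coordinate $j$, and later steps preserve it. This proves the first claim.

Every step preserves the mean, so $\mathbb E\|\tilde a_x\|=1$. By (d), step $j$ moves the function by at most $4V_j(F_\omega)$ in $L^1(\mu^N)$. Summing over $j$ and $\omega$ and using Definition 1 gives $\mathbb E\|\tilde a_x-a_x\|\le4N\delta_0$. ∎

### Proof of Proposition 5

Take $\tilde a$ from Proposition 4, and define $\tilde p_S$ as $p_S$ with $\tilde a$ in place of $a$. Write $p$ and $\tilde p$ for $S=[n]$. For $I\subseteq[n]$ with $|I|\le2d$, write $p_{-I}$ and $\tilde p_{-I}$ for $S=[n]\setminus I$.

*Step 1: one error term covers all sets.* Let $\sigma$ be a uniform ordered $n_0$-tuple of distinct users from $[n]$, and put
$$\xi=\mathbb E_\sigma|a_{y_\sigma}-\tilde a_{y_\sigma}| .$$
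Each $y_\sigma$ has law $\mu^N$, so $\mathbb E\|\xi\|\le4N\delta_0$.

By (2), $n-2d\ge\max\{2n_0,n/2\}$. Using $1-t\ge e^{-2t}$ on $[0,\frac12]$, we get for $|I|=k\le2d$
$$\Pr[\sigma\text{ avoids }I]=\prod_{i<k}\Big(1-\frac{n_0}{n-i}\Big)\ge e^{-8dn_0/n}=:\Gamma^{-1}.$$
Conditioned on this event, $\sigma$ is a uniform tuple from $[n]\setminus I$. Therefore
$$|p-\tilde p|\le\xi,\qquad|p_{-I}-\tilde p_{-I}|\le\Gamma\xi\quad\text{for all }|I|\le2d.\tag{3}$$

*Step 2: concentration for the repaired learner.* We claim that for each fixed $I$ of size $k\in[1,2d]$,
$$\mathbb E\big\|(\tilde p-e^{bk}\tilde p_{-I})_+\big\|\le\Big(\frac{\beta}{8n}\Big)^k,\qquad
\mathbb E\big\|(\tilde p_{-I}-e^{bk}\tilde p)_+\big\|\le\Big(\frac{\beta}{8n}\Big)^k.\tag{4}$$

Form $\sigma'$ from $\sigma$ by replacing its entries in $I$ with distinct uniformly random users that lie outside $I$ and outside $\sigma$. By symmetry, $\sigma'$ is a uniform tuple from $[n]\setminus I$. Since $t\mapsto t_+$ is convex, it suffices to bound $\mathbb E\|(\tilde a_x-e^{bk}\tilde a_{x'})_+\|$ for fixed $\sigma,\sigma'$, where $x=y_\sigma$ and $x'=y_{\sigma'}$.

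These two inputs share all but at most $km$ items, and their remaining items are independent draws from $\mu$. In particular the pair is exchangeable, so one bound gives both parts of (4).

If $\varepsilon_0\le\varepsilon/(24m)$, then $\tilde a_x\le e^{2\varepsilon_0km}\tilde a_{x'}\le e^{bk}\tilde a_{x'}$, and the expectation is zero.

Otherwise let $\Lambda=\log(8n/\beta)$, so that $\varepsilon_0^2m\le b^2/(16\Lambda)$, and let $\lambda=2\Lambda/b\ge1$. Fix $\omega$ and condition on the shared items. By Proposition 4, the function $\tilde a_\cdot(\omega)$ is either identically zero, in which case it contributes nothing, or positive everywhere.

In the second case, $f=\log\tilde a_x(\omega)$ and $f'=\log\tilde a_{x'}(\omega)$ are independent and identically distributed. Each is a function of at most $km$ items with bounded differences $2\varepsilon_0$. We have
$$(e^f-e^{bk}e^{f'})_+\le e^{-\lambda bk}e^{(1+\lambda)f}e^{-\lambda f'}.$$
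By (F1), the conditional expectation of the right side is at most
$$e^{-\lambda bk}\,e^{\mathbb Ef}\exp\Big(\frac{(1+\lambda)^2+\lambda^2}{2}\,km\varepsilon_0^2\Big)\le\mathbb E[e^f]\,\exp\big(k(-\lambda b+4\lambda^2m\varepsilon_0^2)\big)\le\mathbb E[e^f]\,e^{-k\Lambda}.$$
Here we used Jensen's inequality, $\lambda b=2\Lambda$ and $4\lambda^2m\varepsilon_0^2\le\Lambda$. Now average over the shared items and sum over $\omega$. Since $\mathbb E\|\tilde a_x\|=1$, this proves (4).

*Step 3: the gap.* Let $I$ range over the nonempty sets of size at most $2d$. By Definition 2 and (3),
$$p-L_{[n]}\le\sum_I\big(\tilde p-e^{b|I|}\tilde p_{-I}\big)_++(1+e^{2bd}\Gamma)\,\xi,$$
$$U_{[n]}-p\le\sum_I\big(\tilde p_{-I}-e^{b|I|}\tilde p\big)_++(1+\Gamma)\,\xi .$$
We have $\sum_{k\ge1}\binom nk(\beta/8n)^k\le e^{\beta/8}-1\le\beta/4$. Adding the two displays and using (4) gives
$$\mathbb E\,g(y)\le\frac\beta2+16N\delta_0\,e^{2bd}\,\Gamma .$$
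Since $d\le13\log(6/\delta)/\varepsilon$, we have $e^{2bd}\Gamma\le(6/\delta)^{3+104n_0/(\varepsilon n)}$. The assumption on $\delta_0$ then gives $\mathbb E\,g(y)\le\beta$.

The mean of $p_{[n]}$ is the output law of $A$. The simulation claim follows from Proposition 3 and the convexity of total variation. ∎

### Proof of Propositions 6 and 7

*A common step.* Let $q\in[\varepsilon,1]$ and $n\ge C\ell/\varepsilon$. Put
$$\varepsilon_1=\varepsilon/q,\qquad n_1=\lfloor qn/2\rfloor,\qquad n_0=\lfloor n_1/4\rfloor .$$
Then $qn\ge C\ell/\varepsilon_1$. For large $C$ it follows that $n_0\ge qn/16$, and that $n_1$ satisfies (2) for the parameters $(\varepsilon_1,\delta)$.

Run the wrapper with these parameters on $n_1$ users chosen at random. By Proposition 2 and (F2), the result is user-level $(\varepsilon,\delta)$-private, because $\frac q2(e^{\varepsilon_1}-1)\le\varepsilon$.

We have $3+104n_0/(\varepsilon_1n_1)\le29/\varepsilon_1$. So by Proposition 5, this algorithm simulates within $\beta+\delta$ any item-level $(\varepsilon_0,\delta_0)$-private algorithm on $N'=n_0m$ items for which
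$$\varepsilon_0\le\frac{\varepsilon_1}{48\sqrt{m\log(8n/\beta)}},\qquad\delta_0\le\frac{\beta}{32N'}\Big(\frac\delta6\Big)^{29/\varepsilon_1}.\tag{5}$$

*Proposition 6.* Take $q=\max\{\varepsilon,m^{-1/2}\}$, so that $1/\varepsilon_1=\max\{1,1/(\varepsilon\sqrt m)\}$. For large $C$,
$$N'\ge\frac{qnm}{16}\ge\frac C{16}\,q\sqrt m\;N\sqrt{\log(n/\beta)}\ge N .$$
Let $A'$ run $A$ on $N$ of its $N'$ items, chosen at random. On i.i.d. data it has the same output law as $A$. By (F2) it is $(\varepsilon_0,\delta_0)$-private with
$$\varepsilon_0=\frac{2\varepsilon N}{N'}\le\frac{32\,\varepsilon_1}{C\sqrt{m\log(n/\beta)}},\qquad\delta_0=\frac{\delta_1N}{N'} .$$
For large $C$ both conditions in (5) hold.

*Proposition 7.* Take $\varepsilon_0$ equal to its bound in (5), and take $\delta_0=\frac{\beta}{32nm}(\delta/6)^{29/\varepsilon_1}$. Then (5) holds, and $\log(1/\delta_0)=O\big(q\ell/\varepsilon+\log(nm/\beta)\big)$. The item-level algorithm uses at most
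$$N_{\rm stat}+48\,N_{\rm priv}\,\frac q\varepsilon\sqrt{m\log(8n/\beta)}\;\log^c(1/\delta_0)$$
items. For large $C_c$, the assumed bound on $n$ makes this at most $qnm/16\le N'$. We let the algorithm ignore the surplus items and apply the common step. ∎

### Proof of Proposition 8

Let $J=\lceil1/\delta\rceil$, $\mathcal Z=\Omega=\{0,1,\dots,J\}$ and $\theta=\log(1/\delta_0)/(N-1)\le1$. For $j\in[J]$, let $\mu_j$ give probability $\theta$ to $j$ and probability $1-\theta$ to $0$. The algorithm $A$ outputs its first nonzero item, or $0$ if there is none.

Under $\mu_j$, redrawing one item can change the output only if the other $N-1$ items are all zero. This has probability $(1-\theta)^{N-1}\le\delta_0$. So $A$ is $(0,\delta_0)$-private on average, and it outputs $j$ with probability at least $3/4$.

Let $M$ be a private simulator as in the statement, and let $\mathbf 0$ be the all-zero dataset. Choose $j\in[J]$ with $M_{\mathbf 0}(j)\le1/J\le\delta$. Under $\mu_j$, the algorithm $M$ outputs $j$ with probability at least $1/2$.

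By Markov's inequality, the probability that more than $k=4nm\theta$ users hold a nonzero item is at most $1/4$. Hence some dataset $y$ that differs from $\mathbf 0$ in at most $k$ users has $M_y(j)\ge1/4$. By (F3),
$$\tfrac14\le e^{\varepsilon k}(\delta+\delta/\varepsilon)\le2\delta e^{\varepsilon k}/\varepsilon .$$
So $\varepsilon k\ge\log\big(\varepsilon/(8\delta)\big)$. Since $N-1\ge N/2$, we also have $k\le8n\log(1/\delta_0)/n_0$. Combining the two inequalities gives
$$\log\frac1{\delta_0}\ge\frac{n_0}{8\varepsilon n}\log\frac{\varepsilon}{8\delta}.\qquad∎$$
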